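# How much data must be thrown away? Sharp worst-class error exponents for the SVM on imbalanced Gaussian classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling the majority class can lower the worst-class error of a hard-margin SVM, but it discards almost the whole class. We ask what can be achieved by discarding only $r$ examples, chosen in the best possible way. We consider two isotropic Gaussian classes in $d$ dimensions, with $n$ majority and $m$ minority examples. The ratios $n/m$ and $m/d$ are polynomially large in $n$, and the Bayes error is polynomially small and at most about $1/n$. We determine the optimal error exponent for every budget $r$, provided that $d\ll\log n$ or $d\gg\log n$. The lower bound covers all deletion rules, including those that know the distribution.

Up to subpolynomial factors, deleting $d$ examples achieves nothing, while deleting $dn/m$ examples is necessary and sufficient to reach the Bayes error. Between these budgets the answer depends on the dimension. For $d\ll\log n$, it is optimal to delete the majority examples nearest to the class boundary. For $d\gg\log n$, every rule under which the SVM finds the correct direction is polynomially suboptimal, and an optimal rule tilts the classifier on purpose.

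## 1. Introduction

Place a large class and a small class on a line, far enough apart to be separable. The hard-margin SVM cuts halfway between their two closest points. The large class reaches further into its own tail, so the cut lands too near the small class. Arjovsky, Chaudhuri and Lopez-Paz (2022) proved that, for Gaussian and Laplace tails, subsampling the large class to the size of the small one repairs the worst-class error. They extended this conclusion to higher dimensions on the assumption that the SVM finds the correct direction.

Their remedy removes $n-m$ of the $n$ majority examples, and it chooses them blindly. Practitioners also use targeted rules, such as removing majority examples near the boundary (Kubat & Matwin, 1997). This raises the question of how far the result can be improved by choosing what to throw away.

A lower bound must hold for every subset of the data at once. After an arbitrary deletion the remaining examples are no longer independent, so the usual extreme value and high-dimensional limit theorems do not apply to them. Nor can we assume that the SVM keeps its direction. As it turns out, the best deletions change that direction.

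**Contribution** We describe the trade-off between the number of deleted examples and the worst-class error of the SVM (Section 2), using extreme values and a Gaussian comparison inequality (Section 3). On the line, an elementary bound suffices (Section 4). Our main result concerns well-separated Gaussian classes with $n/m$ and $m/d$ polynomially large (Section 5). It is a lower bound for all deletion rules, together with explicit rules that match its exponent when $d\ll\log n$ or $d\gg\log n$. In this setting, and up to subpolynomial factors:

> *To match subsampling, it is necessary and sufficient to throw away a fraction $d/m$ of the majority class. For budgets between $d$ and $dn/m$ in high dimensions, the best worst-class error requires steering the SVM away from the Bayes direction.*

We then evaluate the exponents in an example (Section 6), discuss earlier work (Section 7), and list what remains open (Section 8). Proofs are in the appendices.

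## 2. Learning setup

Fix a unit vector $e\in\mathbb R^d$ and a separation $\mu>0$. The majority and minority examples are
$$x_i=\mu(e-\xi_i)\quad(i\le n),\qquad x'_j=\mu(-e+\xi'_j)\quad(j\le m),$$
where $m=\beta n<n$. The noise vectors $\mu\xi_i$ and $\mu\xi'_j$ are independent draws from one spherically symmetric distribution. Each coordinate has continuous CDF $F$, and we write $\bar F=1-F$.

The worst-class error $\mathrm{wce}$ of a classifier is the larger of its two class-conditional errors. The best linear classifier is $\mathrm{sign}\langle e,x\rangle$, with worst-class error
$$p=\bar F(\mu).$$
For Gaussian noise, $p$ is the Bayes error. We write $|\cdot|$ for the Euclidean norm and $x_+=\max(x,0)$.

### 2.1. Training algorithm

We delete some examples, leaving two nonempty separable classes, and train a hard-margin SVM with intercept on the rest.

**Lemma 1.** *Let $w$ be the unit normal of this SVM, and let $\mu\gamma$ be the distance between the convex hulls of the retained classes. There are convex combinations $P_+$ of the retained $\xi_i$ and $P_-$ of the retained $\xi'_j$ such that*
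$$P_++P_-+\gamma w=2e.\tag{1}$$
*The number $t_\pm=\langle P_\pm,w\rangle$ is the largest projection on $w$ of a retained noise vector of its class. Moreover,*
$$\mathrm{wce}=\bar F(\mu\Delta),\qquad \Delta=\langle w,e\rangle-\tfrac12|t_+-t_-|.\tag{2}$$

The SVM therefore pays both for a wrong direction and for unequal reach of the two classes.

### 2.2. Comparing deletion rules

ERM denotes the SVM trained on all data. SUB denotes the SVM trained on the minority class and $m$ random majority examples. We define
$$\mathrm{wce}^*(r)=\text{the least worst-class error over all deletions of at most } r \text{ examples}.$$
Deletions may come from either class, and we set $\mathrm{wce}^*(r)=1$ if none leaves separable data. The minimum is taken after seeing the data and with knowledge of the distribution, so a lower bound on it applies to every rule.

The sampling lemma of geometric optimization (Clarkson, 1995; Gärtner & Welzl, 2001) already shows that most of the deletions made by SUB are unnecessary.

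**Proposition 1.** *Take any separable dataset. Train SUB, and delete from the full dataset only the majority examples that violate its margin. Retraining returns SUB exactly, and the expected number of deletions is at most $d(n-m)/(m+1)<d/\beta$.*

We want to know whether a cleverer rule needs far fewer than $d/\beta$ deletions, and what is possible on a smaller budget.

## 3. Some Gaussian tools

The main results concern sequences of problems of the following kind.

**Assumption 1.** *The noise is $\mathcal N(0,I_d)$, $p\to0$, and $n\le p^{-1+o(1)}$. There are constants $0<\rho<R\le1$ and $0\le t\le R$ such that*
$$\frac nd=p^{-R^2+o(1)},\qquad \frac md=p^{-\rho^2+o(1)},\qquad \frac n{r+d}=p^{-t^2+o(1)}.$$

This includes the calibration $p\asymp1/n$ of Arjovsky et al., with polynomial imbalance and any dimension from $1$ to a power of $m$ below one. Under Assumption 1 we have $\mu^2\asymp\log n$, and $\bar F(\mu x)=p^{x^2+o(1)}$ for fixed $x>0$.

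For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability, and "w.h.p." means with probability tending to one. The full dataset is separable w.h.p., because
$$\max_i\langle\xi_i,e\rangle+\max_j\langle\xi'_j,e\rangle\le1+\sqrt{1-R^2+\rho^2}+o(1)<2.$$

Our first tool says that, for well-spread convex combinations, the two classes behave like balls of radii $R$ and $\rho$.

**Lemma 2.** *Take $N\le n$ independent $\mathcal N(0,I_d/\mu^2)$ vectors, with $N/d=p^{-a^2+o(1)}$ and $a>0$. Let $\zeta_i$ be their projections on a fixed line or plane through the origin.*

*(a) W.h.p. $\max_i|\zeta_i|\le2$. For fixed $\epsilon>0$, we have $\sum_i(|\zeta_i|-a-\epsilon)_+^2=o(d/\mu^2)$. For fixed $K$, we have $\sum_i\alpha_i|\zeta_i|\le a+o(1)$ uniformly over convex weights with $|\alpha|\le K\mu/\sqrt d$.*

*(b) Let $V$ be a fixed open convex subset of the line or plane that meets the open ball of radius $a$. The convex hull of the vectors with $\zeta_i\in V$ comes within $o(1)$ of $V$.*

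*(c) If $N/l=p^{-b^2+o(1)}$ with $b>0$, the $l$-th largest projection on a fixed unit vector is $b+o(1)$.*

The second tool says that $r$ deletions cannot cut the majority class back beyond level $t$ in any direction.

**Lemma 3.** *Under Assumption 1, fix $0<x<t$. W.h.p., for every unit vector $w$, more than $r$ indices satisfy $\langle\xi_i,w\rangle>x$.*

The third is a form of the comparison inequality of Gordon (1985; 1988).

**Lemma 4.** *Let $X\in\mathbb R^{k\times N}$, $g\in\mathbb R^k$ and $z\in\mathbb R^N$ have independent $\mathcal N(0,\sigma^2)$ entries. For every closed set $S\subset\mathbb R^N\times\mathbb R^k$,*
$$\Pr\big(\exists(\alpha,\eta)\in S:\ X\alpha=\eta\big)\le2\Pr\big(\exists(\alpha,\eta)\in S:\ \big|\eta-|\alpha|g\big|\le\langle z,\alpha\rangle\big).$$

## 4. Results for the one-dimensional case

On the line we need no Gaussian assumption. Let $U(x)=F^{-1}(1-1/x)$ be the tail function.

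**Theorem 1.** *Let $d=1$, $0<\delta\le1/2$ and $\beta(r+1)\le\delta^2$. With probability at least $1-2\delta$,*
$$\mathrm{wce}^*(r)\ge\min\Big\{\tfrac12,\ \bar F\Big(\mu-\tfrac12\Big[U\Big(\tfrac{\delta n}{r+1}\Big)-U\Big(\tfrac m\delta\Big)\Big]\Big)\Big\}.$$

**Example: Laplace.** Here $U(x)=\log(x/2)$ for $x\ge2$. With $\mu=\log(n/\epsilon)$ and $\epsilon\le1$, the bound reads
$$\mathrm{wce}^*(r)\ge\frac{\delta\,p}{\sqrt{\beta(r+1)}}.$$
Arjovsky et al. show that SUB has error of order $p$ in this model. Any rule with that guarantee needs order $1/\beta$ deletions, and by Proposition 1 this many suffice on average.

## 5. Results for high dimensions

Two constants govern the Gaussian problem. Put $h=\sqrt{R^2-t^2}$ and
$$T(s)=\frac{\rho+hs-2s^2}{\sqrt{1-s^2}}.$$
Define
$$\Delta_0=1-\tfrac12(t-\rho)_+,\qquad \Delta_1=\max_{0\le s\le1/\sqrt2}\Big\{\sqrt{1-s^2}-\tfrac12\big(t-T(s)\big)_+\Big\}.\tag{3}$$
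Here $s$ stands for the sine of the angle between the SVM and the Bayes direction. Taking $s=0$ gives $\Delta_0$, so $\Delta_0\le\Delta_1\le1$.

### 5.1. A lower bound for every rule

**Theorem 2.** *Under Assumption 1:*

1. *In every dimension, $\mathrm{wce}^*(r)\ge p^{\Delta_1^2+o(1)}$.*
2. *If $d=o(\log n)$, then $\mathrm{wce}^*(r)\ge p^{\Delta_0^2+o(1)}$.*
3. *In every dimension, a rule that deletes at most $r$ examples and yields $|w-e|=o(1)$ has $\mathrm{wce}\ge p^{\Delta_0^2+o(1)}$.*

The proof does not enumerate deletions. Whatever is deleted, the points $P_\pm$ of Lemma 1 lie in the convex hulls of the full noise samples. Lemma 4 lets us replace each hull by a ball extended along a single ray, and Lemma 3 accounts for the budget. What remains is a nonconvex geometric optimization, which we solve exactly.

### 5.2. Rules that attain the bound

Both rules below delete only majority examples. They use the constants $R,\rho,t$, but not the true class means. Let $\bar x$ and $\bar x'$ be the empirical class means, and write $\bar x-\bar x'=2\hat\mu\hat e$ with $\hat\mu>0$ and $|\hat e|=1$.

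**Straight trimming.** If $t=R$, delete nothing. Otherwise delete the $\min(r,\lfloor d/\beta\rfloor)$ majority examples with the smallest projections on $\hat e$.

**Tilted trimming.** Unless $\rho<t<R$, use straight trimming. If $\rho<t<R$, let $s$ attain the maximum in (3), and put $c=\sqrt{1-s^2}$ and $\lambda=(T(s)-c\rho)/s$. Appendix D shows that $s,\lambda>0$. Then:

1. Average the $\lceil d/(\lambda\hat\mu)^2\rceil$ minority examples with the largest projections on $\hat e$.
2. Subtract $\bar x'$ and add an independent $G\sim\mathcal N(0,I_d/m)$. Let $u$ be the unit vector along the component of the result orthogonal to $\hat e$.
3. Delete the $r$ majority examples with the smallest projections on $c\hat e+su$.

The small perturbation $G$ serves only to simplify the proof.

**Theorem 3.** *Under Assumption 1:*

1. *ERM has $\mathrm{wce}=p^{(1-(R-\rho)/2)^2+o(1)}$, and SUB has $\mathrm{wce}=p^{1+o(1)}$.*
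2. *Straight trimming has $\mathrm{wce}=p^{\Delta_0^2+o(1)}$.*
3. *If $d/\log n\to\infty$, tilted trimming has $\mathrm{wce}=p^{\Delta_1^2+o(1)}$.*

To see why tilting helps, note that in high dimensions the minority hull has long, thin spikes. They point almost orthogonally to $e$, and they do not affect the exponent of ERM. Tilted trimming gives the majority hull a flat face turned towards one such spike. The spike then supports the margin, and it pushes the boundary away from the minority mean. The gain is linear in the angle, while the cost of the wrong direction is quadratic.

### 5.3. The optimal trade-off

**Corollary 1.** *Under Assumption 1,*
$$\frac{\log\mathrm{wce}^*(r)}{\log p}\ \longrightarrow\ \begin{cases}\Delta_0^2&\text{if } d/\log n\to0,\\ \Delta_1^2&\text{if } d/\log n\to\infty,\end{cases}$$
*in probability. Furthermore:*

1. *In every dimension, if $r\le d\,n^{o(1)}$, no deletion improves on the exponent of ERM.*
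2. *In every dimension, $\mathrm{wce}^*(r)=p^{1+o(1)}$ if and only if $r\ge(d/\beta)\,n^{-o(1)}$.*
3. *For all budgets in between, that is for $\rho<t<R$, we have $\Delta_1>\Delta_0$.*

The second item shows that Proposition 1 cannot be improved by a polynomial factor, even by a rule that knows the distribution. The third item, together with Theorem 2, marks a limit of the reduction to one dimension. At intermediate budgets and for $d\gg\log n$, a consistent estimate of the Bayes direction is incompatible with optimal worst-class error.

## 6. Numerical illustration

Take $p=1/n$, $m=n^{1/4}$ and $d=n^{o(1)}$, so that $R=1$ and $\rho=1/2$. The table gives the exponent $E$ in $\mathrm{wce}^*(r)=n^{-E+o(1)}$. Its entries are rounded evaluations of (3), not simulations.

| Budget $r$ | $0$ | $n^{1/4}$ | $n^{1/2}$ | $n^{3/4}$ |
|---|---|---|---|---|
| $d\ll\log n$ | 0.563 | 0.667 | 0.804 | 1 |
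| $d\gg\log n$ | 0.563 | 0.686 | 0.845 | 1 |

For comparison, deleting half of the majority class at random leaves $R$ unchanged, so its exponent is still $0.563$.

## 7. Related work

The closest work is Arjovsky et al. (2022) and its extension by Chaudhuri et al. (2023), which adds imbalanced groups and multivariate results under concentration conditions. Both compare ERM with balanced random subsampling. Chatterji et al. (2022) show that undersampling is minimax optimal in a nonparametric model, and Xia & Klusowski (2026) give guarantees for it from the viewpoint of transfer learning. These results do not bound the number of examples that a data-dependent rule must remove.

Kammoun & Alouini (2020) and Lyu et al. (2025) derive precise asymptotics for the SVM on independent Gaussian samples. The first part of Theorem 3 is a baseline in that spirit. Sorscher et al. (2022) and Kolossov et al. (2024) analyse data selection guided by a probe or surrogate model. Ma et al. (2018) show that an informed teacher can improve the one-dimensional maximum-margin classifier by selecting a subset. Hanneke et al. (2025) ask how few selected examples an empirical risk minimizer needs. We instead limit the number of examples removed. To our knowledge, Theorem 2, the optimal trade-off and the need to tilt are new.

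Several of our tools are borrowed. Balcázar et al. (2001) applied the sampling lemma to SVM training. The factor two in Lemma 4 follows Thrampoulidis et al. (2015). Montanari & Zhou (2022) use Gaussian comparison to constrain all data-dependent projections of a point cloud, which is close in spirit to our Lemma 5. The picture of a high-dimensional convex body as a ball with spikes is due to V. Milman (see Vershynin, 2015).

## 8. Conclusions

For well-separated Gaussian classes with polynomial imbalance, we found how much worst-class error any deletion budget can buy, at the level of exponents. About $d/\beta$ deletions are needed to match subsampling. At intermediate budgets, the best rule changes as the dimension passes $\log n$.

Our bounds concern deletion followed by the hard-margin SVM, and they do not restrict learners that also move the threshold or change the loss. When $d\asymp\log n$, we show only that the optimal exponent lies between $\Delta_0^2$ and $\Delta_1^2$. That window, the subpolynomial factors, and non-Gaussian noise in high dimensions remain open.

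## A. Proofs for General Noise

**Proof.** (Of Lemma 1) The SVM is the perpendicular bisector of a shortest segment between the two convex hulls (Bennett & Bredensteiner, 2000). Writing its endpoints as $\mu(e-P_+)$ and $\mu(-e+P_-)$ gives (1). The hyperplanes normal to $w$ through the endpoints support the hulls, which identifies $t_\pm$.

The decision boundary is $\langle w,x\rangle=\mu(t_--t_+)/2$. By spherical symmetry, the two class errors are $\bar F\big(\mu\langle w,e\rangle\pm\mu(t_+-t_-)/2\big)$. ∎

**Proof.** (Of Proposition 1) Adding constraints that the optimum already satisfies does not change it. Hence retraining returns SUB.

Now train on the minority class and a set $A$ of $m+1$ majority examples. The KKT conditions express the weight vector, extended by a zero coordinate, as a nonnegative combination of the vectors $\pm(x,1)\in\mathbb R^{d+1}$ of active examples, signed by class. By Carathéodory's theorem for cones, $d+1$ examples suffice. At least one of them is a minority example, because the last coordinate vanishes.

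Removing any other example leaves the solution unchanged. So at most $d$ points $x\in A$ violate the margin obtained from $A\setminus\{x\}$. By symmetry, a random majority example outside the subsample violates the margin of SUB with probability at most $d/(m+1)$. ∎

**Proof.** (Of Theorem 1) If $w=-e$, the error is at least $1/2$ by (2). So take $w=e=1$.

By a union bound, $\max_j\mu\xi'_j\le U(m/\delta)$ with probability at least $1-\delta$. Let $Z$ be the $(r+1)$-th largest of the $\mu\xi_i$. Then $\mathbb E\bar F(Z)=(r+1)/(n+1)$, and Markov's inequality gives $Z>U(\delta n/(r+1))$ with probability at least $1-\delta$. Every deletion of at most $r$ examples has $\mu t_+\ge Z$ and $\mu t_-\le\max_j\mu\xi'_j$. Now apply (2). ∎

## B. Proofs for the Gaussian Tools

**Proof.** (Of Lemma 2) (a) In one or two dimensions, $\Pr(|\zeta_i|>x)\le\exp(-\mu^2x^2/2)$. A union bound gives the first claim. Integrating the tail gives
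$$\mathbb E\sum_i(|\zeta_i|-a-\epsilon)_+^2\le\frac{2N}{\mu^2}\exp\Big(-\frac{\mu^2(a+\epsilon)^2}{2}\Big)=o(d/\mu^2).$$
By Cauchy–Schwarz, $\sum_i\alpha_i|\zeta_i|\le a+\epsilon+|\alpha|\,o(\sqrt d/\mu)$, and $\epsilon$ is arbitrary.

(b) The number of $\zeta_i$ in $V$ is binomial, with mean at least $d\,p^{-\kappa}$ for some fixed $\kappa>0$. So it is at least $d$ w.h.p. Average the first $d$ such vectors. The projection of the average lies in $V$. Its orthogonal component is unaffected by the selection and has expected squared norm at most $1/\mu^2$.

(c) For fixed $0<\epsilon<b$, the number of projections above $b+\epsilon$ has mean $o(l)$. The number above $b-\epsilon$ has mean much larger than $l$. Apply Markov's and Chebyshev's inequalities, respectively. ∎

**Proof.** (Of Lemma 3) We use the relative Vapnik–Chervonenkis inequality (Anthony & Shawe-Taylor, 1993). For a class of sets with growth function $\Gamma$, a distribution $Q$ and its empirical measure $Q_n$,
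$$\Pr\Big(\exists H:\ Q(H)-Q_n(H)>\eta\sqrt{Q(H)}\Big)\le4\,\Gamma(2n)\exp(-n\eta^2/4).$$
For halfspaces, $\Gamma(2n)\le(2n+1)^{d+1}$.

Every halfspace $\{\langle\xi,w\rangle>x\}$ has mass $\pi=\bar F(\mu x)$. Taking $\eta=\sqrt\pi/2$, all of them contain at least $n\pi/2$ points, except with probability $4(2n+1)^{d+1}\exp(-n\pi/16)$. Finally, $n\pi=(r+d)\,p^{x^2-t^2+o(1)}$ exceeds both $r$ and $d\log n$ by a diverging factor. ∎

**Proof.** (Of Lemma 4) Gordon's theorem concerns finite Gaussian arrays $A_{ij}$ and $B_{ij}$ with equal means. Suppose their covariances agree within each row $i$, and those of $A$ are at least those of $B$ across different rows. Then $\min_i\max_jA_{ij}$ stochastically dominates $\min_i\max_jB_{ij}$. By approximation with finite nets, the same holds for continuous processes on compact index sets.

By exhaustion we may assume that $S$ is compact. Index the rows by $(\alpha,\eta)\in S$ and the columns by unit vectors $x$. With an independent $g_0\sim\mathcal N(0,\sigma^2)$, put
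$$A=\langle x,X\alpha-\eta\rangle+|\alpha|g_0,\qquad B=\langle x,|\alpha|g-\eta\rangle-\langle z,\alpha\rangle.$$
The covariance of $A$ minus that of $B$ is $\sigma^2(|\alpha||\tilde\alpha|-\langle\alpha,\tilde\alpha\rangle)(1-\langle x,\tilde x\rangle)$. This is nonnegative and vanishes within a row. Hence $\Pr(\min\max A\le0)\le\Pr(\min\max B\le0)$.

The first event occurs whenever $X\alpha=\eta$ somewhere on $S$ and $g_0\le0$. The second is the event on the right side of the lemma. ∎

## C. Proofs for the Lower Bound

Call a vector of convex weights $\alpha$ *flat* if $|\alpha|<15\mu/\sqrt d$. The next lemma constrains every pair of hull points that could define a useful SVM.

**Lemma 5.** *Under Assumption 1, fix $\epsilon>0$. W.h.p. the following holds for all convex combinations $P_+=\sum_i\alpha_i\xi_i$ and $P_-=\sum_j\alpha'_j\xi'_j$ with $|P_++P_-|\le6$.*

*(a) Both weight vectors are flat, and $|P_\pm|<15$.*

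*(b) There is a unit vector $u\perp e$ such that*
$$\langle P_+,e\rangle^2+\langle P_+,u\rangle^2<(R+\epsilon)^2,\qquad |P_-|^2-\langle P_-,u\rangle^2<(\rho+\epsilon)^2.$$

*When $d=1$, we regard the data as lying on a line in the plane.*

**Proof.** For $d=1$ this follows directly from Lemma 2(a), so let $d\ge2$. Let $y$ and $y'$ collect the $e$-coordinates of the two noise samples. Let the columns of $X$ and $X'$ be their components orthogonal to $e$.

Condition on $y,y'$. For convex weights $\alpha,\alpha'$ and vectors $\eta,\eta'\perp e$, define
$$P_+=\langle y,\alpha\rangle e+\eta,\qquad P_-=\langle y',\alpha'\rangle e+\eta'.$$
Let $S$ be the set of tuples $(\alpha,\alpha',\eta,\eta')$ for which $|P_++P_-|\le6$ but (a) or (b) fails. It is closed, because (a) and (b) are open conditions. The lemma fails exactly when some tuple in $S$ has $\eta=X\alpha$ and $\eta'=X'\alpha'$.

Apply Lemma 4 to $X$, conditionally on $X'$. Then apply it to $X'$, conditionally on the new vectors $g,z$. Each time the other variables range over a compact set, so the projected set is closed. The failure probability is thus at most four times the probability that some tuple in $S$ satisfies
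$$\big|\eta-|\alpha|g\big|\le\langle z,\alpha\rangle,\qquad\big|\eta'-|\alpha'|g'\big|\le\langle z',\alpha'\rangle.\tag{4}$$
Here $g,g'\in e^\perp$, $z\in\mathbb R^n$ and $z'\in\mathbb R^m$ have independent $\mathcal N(0,1/\mu^2)$ coordinates. It remains to show that, w.h.p., (4) and $|P_++P_-|\le6$ imply (a) and (b).

Put $B_+=P_+-|\alpha|g$ and $B_-=P_--|\alpha'|g'$. Consider the planar Gaussian vectors $\zeta_i=(y_i,z_i)$ and $\zeta'_j=(y'_j,z'_j)$. Then (4) gives
$$|B_+|\le\sum_i\alpha_i|\zeta_i|,\qquad|B_-|\le\sum_j\alpha'_j|\zeta'_j|.\tag{5}$$
By Lemma 2(a), $|B_\pm|\le2$, and so $\big||\alpha|g+|\alpha'|g'\big|\le10$. There are two cases.

- If $d\le\mu^2$, all convex weights are flat, and w.h.p. $|g|,|g'|\le2$. Hence $|P_\pm|\le4$.
- If $d>\mu^2$, then $g$ and $g'$ have norms $(1+o(1))\sqrt d/\mu$, and their angle is $\pi/2+o(1)$. Hence $|\alpha|,|\alpha'|\le11\mu/\sqrt d$ and $|P_\pm|\le14$.

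This proves (a). Since the weights are flat, Lemma 2(a) improves (5) to $|B_+|\le R+o(1)$ and $|B_-|\le\rho+o(1)$.

Take $u=g'/|g'|$. The distance from $P_-$ to the line through $u$ is at most $|B_-|$. The projection of $P_+$ on the plane of $e$ and $u$ has norm at most $|B_+|+|\langle g,u\rangle|$, where $\langle g,u\rangle\sim\mathcal N(0,1/\mu^2)$ is $o(1)$. This proves (b). ∎

We now solve the resulting deterministic problem.

**Lemma 6.** *Let $0<\rho\le1$, $0\le t\le R\le t+1$ and $R^2+\rho^2\le2$. Let $e,u$ be orthonormal, let $w$ be a unit vector, and let $\gamma\ge0$. Suppose that (1) holds, that $t_\pm=\langle P_\pm,w\rangle$, and that*
$$\langle P_+,e\rangle^2+\langle P_+,u\rangle^2\le R^2,\qquad|P_-|^2-\langle P_-,u\rangle^2\le\rho^2,\qquad t_+\ge t.$$
*Then $\Delta=\langle w,e\rangle-\frac12|t_+-t_-|$ is at most the constant $\Delta_1$ of (3).*

**Proof.** Put $k=\langle w,e\rangle$. We may assume $\Delta>\Delta_0$, which forces $t>\rho$. Then
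$$2k+t_-\ge2\Delta+t_+>2+\rho.\tag{6}$$

*Step 1: the angle is moderate.* The inner product of (1) with $e$ gives $\gamma\ge\gamma k\ge2-R-\rho$. Its inner product with $w$, together with (6), gives
$$2k=\gamma+t_++t_->4-(R-t)-2k.$$
Hence $k>3/4$.

After changing the sign of $u$ if necessary, write $w=cf+su$, where $f\perp u$ is a unit vector, $s\ge0$ and $c=\sqrt{1-s^2}$. Let $\psi$ be the angle between $f$ and $e$. Then $k=c\cos\psi$, so $c>3/4$, $\cos\psi>3/4$ and $s^2<1/2$.

Let $\nu=sf-cu$. The pair $w,\nu$ is an orthonormal basis of the plane of $f$ and $u$, and $f=cw+s\nu$. Let $\Pi$ be the projection orthogonal to this plane, and define
$$q=\langle P_+,\nu\rangle,\qquad v=|\Pi P_-|,\qquad\sigma=|\Pi e|=\sin\psi.$$

*Step 2: the minority constraint.* By (1), $\langle P_-,\nu\rangle=2s\cos\psi-q$. The constraint on $P_-$ says that $\langle P_-,f\rangle^2+v^2\le\rho^2$. Since $\rho\le1$,
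$$ct_-+s(2s\cos\psi-q)=\langle P_-,f\rangle\le\rho-v^2/2.$$
Add $2ck=2c^2\cos\psi$ to both sides and use $(c^2-s^2)\cos\psi\le1-2s^2$. This gives
$$c(2k+t_-)\le2+\rho-4s^2+sq-v^2/2.\tag{7}$$
Combining (6) and (7),
$$sq>4s^2-(2+\rho)(1-c)=s^2\Big(4-\frac{2+\rho}{1+c}\Big)\ge2s^2.$$
Therefore $s>0$ and $q>2s$. In particular, $y:=\langle P_+,f\rangle=ct_++sq$ is positive.

*Step 3: the majority constraint.* Put $Y=(R^2-\langle P_+,u\rangle^2)^{1/2}$ and $M=(Y^2+v^2)^{1/2}$. Then $M\le(R^2+\rho^2)^{1/2}\le\sqrt2$. By (1), $\Pi P_+=2\Pi e-\Pi P_-$, so
$$Y\ge\langle P_+,e\rangle=y\cos\psi+\langle\Pi P_+,\Pi e\rangle\ge y\cos\psi+2\sigma^2-v\sigma.$$
Cauchy–Schwarz gives $Y+v\sigma\le M\sqrt{1+\sigma^2}$. Moreover,
$$\sqrt{1+\sigma^2}-\cos\psi=\frac{2\sigma^2}{\sqrt{1+\sigma^2}+\sqrt{1-\sigma^2}}\le\sqrt2\,\sigma^2.$$
It follows that $y\cos\psi\le M\cos\psi+(\sqrt2M-2)\sigma^2\le M\cos\psi$. Thus $0<y\le M$, and
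$$t_+^2+q^2=y^2+\langle P_+,u\rangle^2\le R^2+v^2.$$
Since $t_+\ge t\ge0$, we obtain $q^2\le h^2+v^2$.

*Step 4: combining the constraints.* If $q>h$, then $s(q-h)\le s(q^2-h^2)/q\le v^2/2$. If $q\le h$, the bound $s(q-h)\le v^2/2$ is trivial. So (7) becomes
$$c(2k+t_-)\le2+\rho-4s^2+sh=c\,\big(2c+T(s)\big).$$
Therefore $\Delta\le k-\frac12(t_+-t_-)\le c-\frac12(t-T(s))$. Also $\Delta\le k\le c$. Together these give $\Delta\le c-\frac12(t-T(s))_+\le\Delta_1$. ∎

**Proof.** (Of Theorem 2) By (2), it suffices to bound $\Delta$. If $t\le\rho$, then $\Delta_0=\Delta_1=1$ and there is nothing to prove. So let $t>\rho$, fix a small $\epsilon>0$, and work on the events of Lemma 5 and of Lemma 3 with $x=t-\epsilon$.

Consider any deletion of at most $r$ examples. By Lemma 3, $t_+>t-\epsilon>0$. Since $t_++t_-=2\langle w,e\rangle-\gamma$, we have $t_+-t_-\ge\gamma-2$, and so $\Delta\le2-\gamma/2$. If $\gamma>4$, then $\Delta<0$ and all three claims hold. Otherwise (1) gives $|P_++P_-|\le6$, and Lemma 5 applies.

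For the first claim, apply Lemma 6 with parameters $(R+\epsilon,\rho+\epsilon,t-\epsilon)$. They satisfy its hypotheses for small $\epsilon$, because $0<\rho<t\le R\le1$. Then let $\epsilon\to0$, using the continuity of $\Delta_1$ in its parameters.

For the second claim, Gaussian concentration gives
$$\Pr(|\xi'_j|>\rho+\epsilon)\le\exp\Big(-\tfrac12\big(\mu(\rho+\epsilon)-\sqrt d\big)^2\Big)=p^{(\rho+\epsilon)^2+o(1)}.$$
Here $m=p^{-\rho^2+o(1)}$, so w.h.p. every $|\xi'_j|$ is at most $\rho+\epsilon$. Hence $t_-\le\rho+\epsilon$ and $\Delta\le\Delta_0+\epsilon$.

For the third claim, Lemma 5 gives $t_-\le\langle P_-,e\rangle+15|w-e|\le\rho+\epsilon+o(1)$. Again $\Delta\le\Delta_0+\epsilon+o(1)$. ∎

## D. Proofs for the Deletion Rules

We identify each SVM by exhibiting an approximately optimal separator.

**Lemma 7.** *Under Assumption 1, let $w_0$ be a possibly random unit vector with $\langle w_0,e\rangle=c+o(1)$. Let $\tau_\pm>0$ be constants with $\gamma_0=2c-\tau_+-\tau_->0$. Suppose that after the deletion:*

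*(A) uniformly, flat combinations of retained noise vectors have projection on $w_0$ at most $\tau_++o(1)$ for the majority and $\tau_-+o(1)$ for the minority;*

*(B) $\gamma\le\gamma_0+o(1)$.*

*Then $\Delta=c-\frac12|\tau_+-\tau_-|+o(1)$.*

**Proof.** By (B) and (1), Lemma 5 applies to $P_\pm$, so their weights are flat and $|P_\pm|<15$. The inner product of (1) with $w_0$, together with (A), gives $\gamma\langle w,w_0\rangle\ge\gamma_0-o(1)$. With (B), this forces $\gamma=\gamma_0+o(1)$ and $|w-w_0|=o(1)$.

It follows that $t_\pm\le\tau_\pm+o(1)$. But $t_++t_-=2\langle w,e\rangle-\gamma=\tau_++\tau_-+o(1)$. Hence $t_\pm=\tau_\pm+o(1)$. ∎

**Proof.** (Of Theorem 3)

*ERM and SUB.* For ERM take $w_0=e$ and $(\tau_+,\tau_-)=(R,\rho)$. Lemma 2(a) gives (A). By Lemma 2(b), the two noise hulls come within $o(1)$ of $Re$ and $\rho e$, which gives (B). So $\Delta=1-(R-\rho)/2+o(1)$. For SUB the same argument applies with $(\tau_+,\tau_-)=(\rho,\rho)$.

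*Estimated means.* Take an independent $G_+\sim\mathcal N(0,I_d/n)$, and define
$$\tilde\xi_i=(\bar x-x_i+G_+)/\mu,\qquad\tilde\xi'_j=(x'_j-\bar x'+G)/\mu.$$
A Gaussian sample mean is independent of the residuals. Hence these vectors are independent $\mathcal N(0,I_d/\mu^2)$, and they are independent of $(\hat e,\hat\mu)$.

Because $d/m\to0$, we have $|\hat e-e|=o(1)$ and $\hat\mu/\mu=1+o(1)$. Within each class, the new noise vectors differ from the old ones by a common vector of norm $o(1)$. It therefore suffices to verify (A) and (B) for $\tilde\xi$, $\tilde\xi'$ and $\hat e$, conditionally on $(\hat e,\hat\mu)$. We drop the tildes and write $e$ for $\hat e$.

*Straight trimming.* The case $t=R$ is ERM. Otherwise take $w_0=e$, $\tau_+=\max(t,\rho)$ and $\tau_-=\rho$. By Lemma 2(c), the rule retains exactly the majority noise vectors whose projection is below a level $\tau_++o(1)$. This gives (A) for the majority, and Lemma 2(a) gives it for the minority.

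Apply Lemma 2(b) to short intervals just below $\tau_+$ and $\tau_-$. The retained noise hulls come within $o(1)$ of $\tau_+e$ and $\tau_-e$, which gives (B). So $\Delta=\Delta_0+o(1)$.

*Tilted trimming: the boundary cases.* If $t\le\rho$, then $\Delta_1=\Delta_0=1$. If $t=R$, then $h=0$, and for every $s$,
$$2\sqrt{1-s^2}+T(s)=\frac{2+\rho-4s^2}{\sqrt{1-s^2}}\le2+\rho.$$
Again $\Delta_1=\Delta_0$. In both cases straight trimming suffices.

*Tilted trimming: the target.* Let $\rho<t<R$. The objective in (3) has derivative $h/2>0$ at zero. So $\Delta_1>\Delta_0$, and the maximizer satisfies $s>0$ and $T:=T(s)>\rho$. Thus $\lambda>0$. Also $T\le t$, since otherwise a slightly smaller $s$ would do better.

Put $w_0=ce+su$ and $\nu=se-cu$, and define
$$Q_+=tw_0+h\nu,\qquad Q_-=Tw_0+(2s-h)\nu,\qquad\gamma_0=2c-t-T.$$
Then $|Q_+|=R$ and $Q_++Q_-+\gamma_0w_0=2e$. The definitions of $T$ and $\lambda$ give $Q_-=\rho e+\lambda u$. The inner product with $e$ shows that $c\gamma_0\ge2-R-\rho>0$. We apply Lemma 7 with $(\tau_+,\tau_-)=(t,T)$. To obtain (B), it suffices to show that the retained noise hulls come within $o(1)$ of $Q_+$ and $Q_-$.

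*Tilted trimming: the majority.* The plane of $e$ and $u$ is independent of the majority noise. By Lemma 2(c), the rule retains exactly the vectors whose projection on $w_0$ is below a level $t+o(1)$. This gives (A) for the majority.

Fix $0<\epsilon<1$, and let $V$ be the open disc of radius $\epsilon t/2$ around $(1-\epsilon)Q_+$. W.h.p., all vectors that project into $V$ are retained. By Lemma 2(b), and since $\epsilon$ is arbitrary, the retained hull comes within $o(1)$ of $Q_+$.

*Tilted trimming: the minority.* Let $y_j=\langle\xi'_j,e\rangle$, and let $J$ be the set of examples averaged by the rule. Since $d/\mu^2\to\infty$, we have $|J|\sim d/(\lambda\mu)^2$ and $m/|J|=p^{-\rho^2+o(1)}$.

The mean of $y_j$ over $J$ is $\rho+o(1)$. Indeed, Lemma 2(c) bounds it from below. Lemma 2(a) bounds it from above, because uniform weights on $J$ have norm $O(\mu/\sqrt d)$.

The set $J$ depends only on the $y_j$. So the mean over $J$ of the components orthogonal to $e$ is $\hat\lambda u$, where $\mu^2|J|\hat\lambda^2$ has a $\chi^2_{d-1}$ distribution. Thus $\hat\lambda=\lambda+o(1)$, and the mean of the $\xi'_j$ over $J$ is $Q_-+o(1)$. This completes (B).

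It remains to prove (A) for the minority. Condition on the $y_j$ and on $\hat\lambda u$. Independence of Gaussian means and residuals lets us write
$$\langle\xi'_j,u\rangle=\begin{cases}\hat\lambda+z_j-\bar z&j\in J,\\ z_j&j\notin J.\end{cases}$$
Here the $z_j$ are independent $\mathcal N(0,1/\mu^2)$ variables, independent of the $y_j$, and $\bar z=o(1)$ is their mean over $J$.

Put $\zeta_j=(y_j,z_j)$. The projection of $\xi'_j$ on $w_0$ is at most $|\zeta_j|$ for $j\notin J$. For $j\in J$ it is at most $c|\zeta_j|+s\lambda+|z_j|+o(1)$. Since $T=c\rho+s\lambda>\rho$, for fixed $\epsilon>0$ and all $j$,
$$\langle\xi'_j,w_0\rangle\le T+\epsilon+o(1)+D_j,\qquad D_j=(|\zeta_j|-\rho-\epsilon)_++|z_j|\mathbf 1\{j\in J\}.$$
By Lemma 2(a),
$$\sum_jD_j^2=o(d/\mu^2)+O(|J|/\mu^2)=o(d/\mu^2).$$
Cauchy–Schwarz then gives $\sum_j\alpha'_jD_j=o(1)$ uniformly over flat weights. This proves (A).

Lemma 7 now yields $\Delta=c-\frac12(t-T)+o(1)=\Delta_1+o(1)$. ∎

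**Proof.** (Of Corollary 1) The limit follows from Theorems 2 and 3.

The condition $r\le d\,n^{o(1)}$ means that $t=R$. We showed above that in this case $\Delta_1=\Delta_0=1-(R-\rho)/2$, whose square is the exponent of ERM.

The condition $r\ge(d/\beta)\,n^{-o(1)}$ means that $t\le\rho$, and then straight trimming attains $\Delta_0=1$. If instead $t>\rho$, the objective in (3) is continuous and below one on a compact interval. So $\Delta_1<1$, and Theorem 2 rules out the exponent one.

The strict inequality $\Delta_1>\Delta_0$ for $\rho<t<R$ was shown in the proof of Theorem 3. ∎
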